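# Lexicographic Fairness by Natural Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to protect the worst-off group in a learning problem is to retrain repeatedly, multiplying the weight of each group by an increasing function of its current risk. The usual guarantees for this loop concern the average of its iterates, and only the worst group. They leave open whether the trained model itself converges, and to what, when the worst-off groups do not determine it. We answer this question by reading the loop as an evolutionary prediction game. Under curvature and regularity conditions met by squared, logistic and log loss, the last iterate converges to the *lexicographic minimax* solution, which minimizes the largest group risk, then the second largest, and so on. For exponential weights and $\alpha$-exp-concave risks, this holds for every constant step $\eta\le\alpha$ and can fail for every $\eta>\alpha$. It also holds for vanishing steps, and almost surely when risks are estimated from growing samples. The same theory identifies the limit of Lawson's 1961 algorithm without the Haar condition, and gives a geometric rate for finite hypothesis classes.

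## 1 Introduction

A model trained on pooled data may serve some groups poorly. A common remedy is to increase the weight of those groups and train again. This loop underlies methods for robust optimization and minimax fairness [6, 10], and in least-squares approximation it goes back to Lawson [16]. Its variants are used for group-robust deep learning and for choosing pretraining mixtures [22, 25].

The standard analysis uses regret bounds, and shows that a mixture of all past models has nearly optimal worst-group risk. This says nothing about the latest model, which is the one we would like to deploy. It also says little about the other groups. If one group is intrinsically noisy, a minimax model may treat every other group just as badly.

Both gaps have the same cause. The weights of groups that are not worst-off tend to zero, and the limiting mixture can have many minimizers, some of which are not even minimax. The trained model is then decided by ratios between vanishing weights. We ask: *does the last iterate converge, and which predictor does it select?*

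Our approach comes from Saig and Rosenfeld [23], who model user self-selection as a population game. They show that, under oracle retraining, optimal performance is a potential function for the game, and that surviving groups have equal accuracy at equilibrium. Reweighting is such a game with the direction of selection reversed. Our main observation is that the potential argument also applies to the groups that do *not* survive. These groups continue to compete for the parts of the model that heavier groups leave undetermined.

**Contributions.** We prove that the last iterate converges to the lexicographic minimax solution, for a general family of update rules (Theorem 1) and for exponential weights with vanishing steps (Theorem 2). Neither result assumes a unique minimax predictor, strict complementarity, or generic data. We deduce consistency from samples and the limit of Lawson's algorithm, and prove a geometric rate for polyhedral problems (Theorem 3). Finally, we show that the step-size threshold is exact (Theorem 4), and that regularity cannot be dropped (Proposition 2).

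### 1.1 Related Work

**Evolutionary prediction games.** Hashimoto et al. [13] and Saig and Rosenfeld [23] study populations that grow when they are served well. We borrow the game formulation and its potential from [23], which also reverses the dynamics to stabilize an equilibrium of full support. Our question concerns equilibria on the boundary, and the treatment of groups outside their support.

**Lexicographic fairness.** Diana et al. [11] solve a sequence of constrained games, one per level. They prove generalization for a relaxed notion, because the exact notion is sensitive to perturbations. Abernethy, Schapire and Syed [1] show that minimizers of an exponential loss approach the lexicographic optimum on "stable" sets as its parameter grows. Similar limits are known for $\ell_p$ approximation [9] and for penalty paths [8], where a regularity condition like ours appears. These works vary a static objective, whereas we analyze the reweighting loop itself.

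**Lawson's algorithm.** The classical convergence theory [16, 20, 12] and Cline's linear rate [7] assume the Haar condition, under which the minimax approximation is unique. Without it, Rice [19] singled out the lexicographic solution as the *strict approximation*. We show that this is the solution Lawson's algorithm selects.

**Multiplier methods.** After a change of variables, our loop is a nonlinear rescaling method [17] for a minimax problem. General primal guarantees for such methods concern averaged iterates [24, 17, 15]. The closest earlier result we know is due to Powell [18]: for *linear programs*, the iterates of the modified log-barrier method converge to a lexicographically defined center of the solution set. Our theorem covers nonlinear risks, general update rules and estimated data.

## 2 Setting

Predictors are indexed by $\theta$ in a nonempty compact convex set $\Theta\subset\mathbb R^d$. Each group $k\in[K]$ has a continuous convex risk $L_k:\Theta\to\mathbb R$. We write $L=(L_1,\dots,L_K)$ and $\mathcal R=L(\Theta)$, and fix a compact interval $I=[x_-,x_+]$ containing all risk values. Scalar functions and inequalities apply to vectors coordinatewise.

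**Population structure.** The training mixture is given by weights $w\in\mathbb R^K_{>0}$. We regard $p=w/\sum_k w_k$ as the state of a population.

**Dynamics.** A *fitness function* is a continuous, strictly increasing map $\nu:I\to[0,\infty)$. Starting from any positive $w^0$, the learner repeats
$$
\theta^t\in\arg\min_{\theta\in\Theta}\sum_k w^t_kL_k(\theta),\qquad w_k^{t+1}=w_k^t\,\nu\big(L_k(\theta^t)\big),\tag{1}
$$
breaking ties arbitrarily. We consider trajectories whose weights stay positive. This is automatic when $\nu>0$.

**Outcomes.** We describe a trajectory by three properties:

- **Convergence:** whether the risk vector $L(\theta^t)$ has a limit.
- **Fairness:** whether the limit is *leximax*, meaning that its entries, sorted in decreasing order, are lexicographically smallest over $\mathcal R$. A leximax vector is both minimax and Pareto optimal.
- **Exclusion:** which groups lose their share of the population, and how fast.

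For example, take $L_1=1+\theta_1^2$, $L_2=\theta_2^2$ and $L_3=(\theta_2-1)^2$ on $[-2,2]^2$. Every point $(0,\theta_2)$ with $\theta_2\in[0,1]$ is minimax, but only $(0,\tfrac12)$ is leximax. The least favorable mixture is $(1,0,0)$, and training on it puts no constraint on $\theta_2$.

## 3 Reweighting Games

To follow groups of negligible weight, we define the game they play when the risks of the other groups are capped.

**Definition 1 (Reweighting game).** Let $H\subsetneq[K]$ and $x\in\mathcal R$. The *reweighting game given $(H,x)$* has as its states the probability vectors $q$ supported outside $H$. Its *potential* is
$$
f_{H,x}(q)=\min\{\langle q,y\rangle:\ y\in\mathcal R,\ y_H\le x_H\},
$$
and the fitness of group $k$ is $\nu(y_k)$ for a minimizer $y$. For $H=\emptyset$ we write $f(p)$.

The game with $H=\emptyset$ is the oracle game of [23], with risk in place of accuracy. Each fitness function comes with a matching notion of curvature.

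**Assumption 1 (Curvature).** The function $\psi(x)=\int_{x_-}^x ds/\nu(s)$ is finite on $I$, and each $\psi\circ L_k$ is convex.

This covers three familiar procedures:

- **Exponential weights:** $\nu(x)=e^{\eta x}$. The assumption says that $e^{-\eta L_k}$ is concave. It holds when the risks are $\alpha$-exp-concave and $0<\eta\le\alpha$.
- **Lawson's algorithm:** $\nu(x)=\sqrt x$ and $L_k=\|A_k\theta-b_k\|^2$. With $x_-=0$, we have $\psi\circ L_k=2\|A_k\theta-b_k\|$.
- **Tilted retraining:** $\nu(x)=x$ and $L_k=\exp(\eta\,\mathrm{err}_k)$, for convex errors $\mathrm{err}_k$ and any $\eta>0$. This is the exponential multiplier method. The leximax predictors for $L$ and for $\mathrm{err}$ coincide.

**Proposition 1.** Under Assumption 1, $f(p^{t+1})\ge f(p^t)$, with equality only if all groups have the same risk at $\theta^t$.

The proof is in Appendix A.2. This monotonicity is classical for the Lawson and Blahut–Arimoto algorithms [16, 2, 5]. Passing it on to groups of vanishing weight requires a second condition.

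**Assumption 2 (Regularity).**

1. $\Theta$ is defined by finitely many inequalities $c_j\le0$, with each $c_j$ convex and real-analytic on $\mathbb R^d$.
2. If $L_k$ is constant on a segment $[\theta,\theta+v]\subseteq\Theta$, then $L_k$ is constant on every segment of $\Theta$ parallel to $v$. We call such a $v$ a *flat direction* of $L_k$.

The first part allows polytopes, ellipsoids and their intersections. The second holds for convex risks that are real-analytic on $\mathbb R^d$, and for strictly convex functions of a linear image of $\theta$.

## 4 Leximax Selection Under Oracle Retraining

**Theorem 1.** Under Assumptions 1 and 2, every trajectory of (1) with positive weights satisfies:

1. **Convergence:** $L(\theta^t)$ converges to a vector $x^*$.
2. **Fairness:** $x^*$ is the unique leximax vector of $\mathcal R$. In particular, it does not depend on $w^0$, on $\nu$, or on tie-breaking.
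3. **Exclusion:** $(w^t_k)^{1/t}\to\nu(x^*_k)$ for every $k$. The share of each group that is not worst-off therefore vanishes exponentially.

**Proof sketch.** Rank the groups by their current weight, and let $\rho^t_m$ be the weighted mean risk of those ranked $m$ or later. We show by induction on $m$ that $\rho_m^t$ converges. Suppose that the risks at earlier ranks have settled. Regularity then implies that the remaining groups asymptotically play a reweighting game, with potential $\rho_m^t$. In the limit, this potential increases strictly except at finitely many equilibrium values. This forces convergence, even though the errors caused by the heavier groups need not be summable. The main difficulty is that the ranking may change infinitely often. We show that groups can cross between ranks $m-1$ and $m$ only when the two potentials asymptotically agree. The $K$ resulting equilibria together certify lexicographic optimality. The full proof is in Appendix A.3.

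**Extensions.** In practice $\alpha$ may be unknown, and the step size is decreased over time. In that case a qualitative form of curvature is enough (proof in Appendix A.4).

**Theorem 2.** Suppose that Assumption 2 holds, and that no $L_k$ is affine on a segment without being constant on it. Replace the weight update in (1) by $w^{t+1}_k=w_k^t\exp(\eta_tL_k(\theta^t))$, where $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Then $L(\theta^t)$ converges to the unique leximax vector.

**Interpretation.** Although the loop was designed for the worst group, it solves all $K$ levels of the lexicographic problem at once. Groups with different limiting risks grow at different exponential rates, and this separation gives each level priority over the next.

## 5 Consequences for Learning

Proofs for this section are in Appendices A.5 and A.6.

### 5.1 Learning From Samples

The leximax vector is discontinuous under general perturbations of the risks [11]. In generalized linear models, however, sampling preserves flat directions, and this suffices for our proofs.

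**Corollary 1.** Let $\Theta$ satisfy Assumption 2(1), and let $L_k(\theta)=\mathbb E_{(a,y)\sim D_k}\,\varphi(\langle\theta,a\rangle,y)$. Suppose that the $D_k$ have compact support, and that $\varphi$ is continuous and strictly convex in its first argument on the relevant range. In round $t$, run exponential weights on the empirical risks of the first $n_t\to\infty$ examples of an i.i.d. stream from each group. Use either the steps of Theorem 2, or a constant step $\eta\le\alpha$ if each $\varphi(\cdot,y)$ is $\alpha$-exp-concave. Then, almost surely, the population risks $L(\theta^t)$ converge to the exact leximax vector.

One may take $\alpha=1/(2D^2)$ for squared loss with residuals bounded by $D$, and $\alpha=e^{-D}$ for logistic loss with scores bounded by $D$. For the log loss of a mixture of models with likelihoods bounded away from zero, one may take $\alpha=1$.

### 5.2 Lawson's Algorithm

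**Corollary 2.** Let $L_k(\theta)=\|A_k\theta-b_k\|^2$ on $\mathbb R^d$, where the stacked matrix has full column rank. Let $\nu(x)=c+\sqrt x$ with $c\ge0$. If $c=0$, suppose that no weight becomes zero. Then $\theta^t$ converges to the unique leximax parameter.

When each group is a single data point, the limit is Rice's strict approximation.

### 5.3 Geometric Convergence

**Theorem 3.** In the setting of Theorem 1, let $\Theta$ be a polytope and let each $\psi\circ L_k$ be piecewise linear. Suppose that $\nu$ has a positive derivative wherever $\nu>0$. Let $\tau_1>\dots>\tau_s$ be the distinct entries of $x^*$. Then
$$
\limsup_{t\to\infty}\|L(\theta^t)-x^*\|^{1/t}\le\lambda:=\max_{j<s}\frac{\nu(\tau_{j+1})}{\nu(\tau_j)}<1,
$$
where $\lambda=0$ if $s=1$.

This applies to Lawson's algorithm with scalar residuals. It also applies to the 0-1 loss, with tilted retraining over mixtures of finitely many classifiers. There, all $K$ group errors converge at rate $e^{-\eta\Delta t+o(t)}$, where $\Delta$ is the smallest gap between distinct leximax errors.

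For comparison, the minimizer of $\sum_k\exp(c\cdot\mathrm{err}_k)$ studied in [1] can have error of order $1/c$ on a fixed instance. With errors $\theta$ and $(1-\theta)/2$ on $[0,1]$, it equals $\frac13-\frac{2\ln2}{3c}$ for large $c$. Accumulating the same total tilt $c=\eta t$ through reweighting makes the error exponentially small in $c$.

## 6 Limits of Selection

Outside our assumptions, the last iterate can fail even to be minimax. Proofs are in Appendix A.7.

**Large steps.** The bound $\eta\le\alpha$ cannot be improved by any constant factor.

**Theorem 4.** For every $\eta>\alpha>0$, there is a problem with $\alpha$-exp-concave risks that satisfies Assumption 2 and has the following property. From an open set of initial weights, exponential weights with step $\eta$ produces a periodic sequence of predictors, none of which is minimax.

In the construction, groups take turns dominating the population. The lightest group suffers a large risk, overshoots to the top, and then declines slowly.

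**Irregular model classes.** Curvature alone is also insufficient.

**Proposition 2.** For every $0<\eta\le\alpha$, there is a three-group problem with $\alpha$-exp-concave risks that satisfies Assumption 2(2), and a trajectory of exponential weights with step $\eta$, such that $\limsup_t\max_kL_k(\theta^t)$ exceeds the minimax value.

**Partial retraining.** Replacing retraining by one gradient step on $\sum_kp_kL_k$ changes the outcome. Start the example of Section 2 at $\theta=(0,\frac14)$. While $\theta_2\in[\frac18,\frac38]$, the share $p_2+p_3$ decays geometrically. With a small enough learning rate, $\theta_2$ therefore never leaves this interval.

## 7 Discussion

Reweighting with full retraining has an implicit bias toward lexicographic fairness. The evolutionary view explains why: selection continues among groups whose combined share is negligible, and their competition has a potential of its own.

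Our results are asymptotic, and they assume convex risks and exact retraining. We give no bound on the time before the rate of Theorem 3 takes effect, and we do not claim that the loop is faster than solving $K$ nested convex programs. The weights separate exponentially, so retraining also becomes ill-conditioned. It remains open whether a bounded number of preconditioned steps per round can preserve the leximax limit.

## A Deferred Proofs

### A.1 Preliminaries

**Estimated risks.** We prove Theorems 1 and 2 in a more general form, in which round $t$ uses continuous estimates $L_k^t:\Theta\to I$ in place of $L_k$. We require that:

- $L^t_k\to L_k$ uniformly;
- each $L_k^t$ is constant along every flat direction of $L_k$;
- for Theorem 1, each $\psi\circ L_k^t$ is convex.

Put $x^t=L^t(\theta^t)$. Since $x^t-L(\theta^t)\to0$, it suffices to study $x^t$.

**Ranks.** In round $t$, list the groups as $k^t_1,\dots,k^t_K$ by decreasing weight, breaking ties by index. Let $w^t_{(m)}$ be the $m$-th largest weight. The *head* at rank $m$ is $H^t_m=\{k_1^t,\dots,k^t_{m-1}\}$, and the *tail* $T^t_m$ is its complement. Define
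$$
S^t_m=\sum_{k\in T^t_m}w^t_k,\qquad q^t_{m,k}=\frac{w^t_k\,\mathbf 1\{k\in T_m^t\}}{S^t_m},\qquad\rho^t_m=\langle q^t_m,x^t\rangle .
$$
The vector $q^t_m$ gives mass at least $1/K$ to $k^t_m$. Because a tail is the lightest set of its size,
$$
\frac{S_m^{t+1}}{S^t_m}\le\sum_kq^t_{m,k}\frac{w^{t+1}_k}{w^t_k},\quad\text{with equality if }T^{t+1}_m=T_m^t.\tag{2}
$$
We say that *rank $m$ settles at $\sigma_m$* if $\sum_kq^t_{m,k}|x^t_k-\sigma_m|\to0$.

**Convexity.** We use two facts. A convex function that attains its maximum over a segment at an interior point is constant on that segment. A convex real-analytic function on $\mathbb R^d$ that is constant on a segment is constant on the line through it, and hence on every parallel line [21, Theorem 8.6].

### A.2 Basic Claims

Under Assumption 1, $\psi$ is continuous, concave and strictly increasing, with $\psi(x_-)=0$. Its inverse $\Phi$ is continuously differentiable, and $\Phi'(\psi(x))=\nu(x)$.

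**Lemma 1 (Selection).** Suppose that Assumption 1 holds. Let $q$ be a probability vector, $x\in I^K$ and $\rho=\langle q,x\rangle$. Suppose that $Z=\langle q,\nu(x)\rangle>0$, and put $q'_k=q_k\nu(x_k)/Z$. Then $\langle q',\psi(x)\rangle\ge\psi(\rho)$, with equality only if $x_k=\rho$ on the support of $q$.

*Proof.* Since $\nu$ is strictly increasing,
$$
\nu(x_k)\big(\psi(x_k)-\psi(\rho)\big)-(x_k-\rho)=\int_\rho^{x_k}\Big(\frac{\nu(x_k)}{\nu(s)}-1\Big)ds\ge0,
$$
with equality only if $x_k=\rho$. Multiply by $q_k/Z$ and sum over $k$. ∎

**Lemma 2 (Optimality for the next weights).** Under Assumption 1, $\theta^t$ minimizes $\sum_kw^{t+1}_k\psi(L^t_k(\theta))$ over $\Theta$.

*Proof.* Put $g_k=\psi\circ L^t_k$, and fix $\theta\in\Theta$. Compare $\theta^t$ with $\theta^t+\epsilon(\theta-\theta^t)$ for $\epsilon\in[0,1]$. Optimality of $\theta^t$, convexity of $g_k$ and monotonicity of $\Phi$ give
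$$
\sum_kw^t_k\Phi\big(g_k(\theta^t)\big)\le\sum_kw_k^t\Phi\Big(g_k(\theta^t)+\epsilon\big(g_k(\theta)-g_k(\theta^t)\big)\Big).
$$
Differentiating at $\epsilon=0$ yields $\sum_kw_k^t\nu(x^t_k)\big(g_k(\theta)-g_k(\theta^t)\big)\ge0$. ∎

*Proof of Proposition 1.* Here $L^t=L$. Jensen's inequality, Lemma 2 and Lemma 1 give, in turn,
$$
\psi(f(p^{t+1}))\ge\langle p^{t+1},\psi(x^{t+1})\rangle\ge\langle p^{t+1},\psi(x^t)\rangle\ge\psi(f(p^t)).
$$
The equality case follows from Lemma 1. ∎

The next three lemmas apply to both theorems.

**Lemma 3 (Limits solve the reweighting game).** Let $\chi:I\to\mathbb R$ be continuous and increasing, and let $H\subsetneq[K]$. Suppose that along a subsequence:

- $\theta^t$ minimizes $\sum_k\omega^t_k\chi(L_k^t(\cdot))$ for positive weights $\omega^t$;
- $x^t\to x$;
- the normalized restriction of $\omega^t$ to $[K]\setminus H$ converges to $q$.

Then $x\in\mathcal R$, and $\langle q,\chi(x)\rangle\le\langle q,\chi(y)\rangle$ for every $y\in\mathcal R$ with $y_H\le x_H$.

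*Proof.* Refine the subsequence so that $\theta^t\to\theta$. Then $x=L(\theta)$. Write $y=L(\theta+v)$ with $\theta+v\in\Theta$, fix $\epsilon\in(0,1)$, and put $\vartheta^t=\theta^t+\epsilon v$.

We first check that $\vartheta^t\in\Theta$ for large $t$. If $c_j(\theta+\epsilon v)<0$, then $c_j(\vartheta^t)<0$ eventually. If $c_j(\theta+\epsilon v)=0$, then $c_j$ is constant on $[\theta,\theta+v]$, and hence on all parallel lines. In that case $c_j(\vartheta^t)=c_j(\theta^t)\le0$.

Next let $k\in H$, so that $L_k(\theta+\epsilon v)\le L_k(\theta)$ by convexity. If the inequality is strict, uniform convergence gives $L_k^t(\vartheta^t)<L^t_k(\theta^t)$ eventually. Otherwise $L_k$ is constant on $[\theta,\theta+v]$, so $v$ is a flat direction and $L_k^t(\vartheta^t)=L^t_k(\theta^t)$.

Thus $\vartheta^t$ is eventually feasible, and no worse than $\theta^t$ on $H$. Optimality of $\theta^t$ implies
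$$
\sum_{k\notin H}\omega_k^t\chi(L_k^t(\theta^t))\le\sum_{k\notin H}\omega_k^t\chi(L_k^t(\vartheta^t)).
$$
Normalize, let $t\to\infty$, and then let $\epsilon\to1$. ∎

**Lemma 4 (Finitely many equilibrium values).** Suppose that ranks $1,\dots,m-1$ settle at $\sigma_1,\dots,\sigma_{m-1}$. There is a finite set $\Gamma_m$ containing every $\gamma$ for which $\sum_kq^t_{m,k}|x_k^t-\gamma|\to0$ along a subsequence.

*Proof.* Refine the subsequence so that the ranking is a fixed list $k_1,\dots,k_K$, and so that $x^t\to x$ and $q^t_m\to q$. Let $B$ be the support of $q$. Then $x_{k_j}=\sigma_j$ for $j<m$, and $x_k=\gamma$ on $B$. Lemma 3, with $\chi$ the identity, gives
$$
\gamma=\min\Big\{\max_{k\in B}y_k:\ y\in\mathcal R,\ y_{k_j}\le\sigma_j\text{ for all }j<m\Big\}.
$$
There are finitely many choices of the ranking and of $B$. ∎

**Lemma 5 (Certificate).** If all ranks settle, at values $\sigma_1\ge\dots\ge\sigma_K$, then $\mathcal R$ has a unique leximax vector, and $x^t$ converges to it.

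*Proof.* Let $x$ be a limit point of $x^t$. Choose a subsequence converging to $x$ on which the ranking is fixed and every $q^t_m$ converges to some $q_m$. Then $x_k=\sigma_m$ on the support of $q_m$, which contains $k_m$.

Take $y\in\mathcal R$ with $y\ne x$, and let $m$ be the first rank with $y_{k_m}\ne\sigma_m$. Lemma 3 gives $\langle q_m,y\rangle\ge\sigma_m$. Since $y$ is not identically $\sigma_m$ on the support of $q_m$, some $k\notin\{k_1,\dots,k_{m-1}\}$ has $y_k>\sigma_m$. The $m$ largest entries of $y$ therefore dominate $(\sigma_1,\dots,\sigma_m)$, and have a strictly larger sum. So $y$ is lexicographically worse than $x$. Hence every limit point is the unique leximax vector. ∎

The last lemma is an elementary form of a standard argument about Lyapunov functions with finitely many critical values [3].

**Lemma 6.** Let $(\rho^n)$ be a bounded real sequence, and let $\Gamma$ be finite. Suppose that every limit point $(\rho,\rho')$ of $(\rho^n,\rho^{n+1})$ satisfies either $\rho'>\rho$ or $\rho'=\rho\in\Gamma$. Then $\rho^n$ converges.

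*Proof.* Otherwise, choose $\gamma\notin\Gamma$ strictly between the lower and upper limits. Then $\rho^n>\gamma\ge\rho^{n+1}$ infinitely often. A limit point of these pairs satisfies $\rho\ge\gamma\ge\rho'$. This forces $\gamma=\rho\in\Gamma$, a contradiction. ∎

### A.3 Proof of Theorem 1

A *limit step* is a subsequence of rounds along which the rankings at $t$ and at $t+1$ are fixed, and $x^t$, $x^{t+1}$, and all $q_m^t$ and $q^{t+1}_m$ converge. We write $x,k_m,H_m,T_m,q_m,\rho_m$ for the limiting objects at $t$, and add primes for those at $t+1$. Every infinite set of rounds contains a limit step. A group $k\in T_m$ lies in $\operatorname{supp}q_m$ exactly when $w_k^t/w^t_{(m)}$ stays bounded away from zero along the subsequence.

We prove by induction on $m$ that there is a number $\sigma_m$ such that:

- **(a)** In every limit step, $x_k=\sigma_m$ on $\operatorname{supp}q_m$, and $x_k=x'_k=\sigma_m$ on $\operatorname{supp}q'_m$. In particular, rank $m$ settles at $\sigma_m$.
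- **(b)** If $m\ge2$, then $\sigma_m\le\sigma_{m-1}$. If this inequality is strict, then $T_m^t$ is eventually constant.

Assume (a) and (b) for all ranks before $m$. Fix a limit step, and drop the subscript $m$ from $H,T,q,\rho$ and their primed versions. By (a) for earlier ranks, $x'$ and $x$ agree on $H'$. By Lemma 2, we may apply Lemma 3 with $\chi=\psi$, weights $w^{t+1}$, head $H'$ and $y=x'$. Together with Jensen's inequality, this gives
$$
\psi(\rho')\ge\langle q',\psi(x')\rangle\ge\langle q',\psi(x)\rangle.\tag{3}
$$

**Claim.** We have $\rho'\ge\rho$. If equality holds, then $x_k=\rho$ on $\operatorname{supp}q\cup\operatorname{supp}q'$. If $T\ne T'$, then $\rho=\sigma_{m-1}$.

To prepare, let $M=\max_I\nu$. If $T\neq T'$, then $m\ge2$, and there are groups $i\in T\cap H'$ and $j\in H\cap T'$. Along the subsequence,
$$
\nu(x_j^t)\,w^t_{(m-1)}\le w_j^{t+1}\le w^{t+1}_{(m)}\le w^{t+1}_{(m-1)}\le w_i^{t+1}\le Mw^t_{(m)}.\tag{4}
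$$

*Case 1: $T=T'$ and $\langle q,\nu(x)\rangle>0$.* Then $q'_k\propto q_k\nu(x_k)$, so $\operatorname{supp}q'\subseteq\operatorname{supp}q$. The claim follows from (3) and Lemma 1.

*Case 2: $T\ne T'$ and $\nu(\sigma_{m-1})>0$.* Since $j\in H$, the induction hypothesis gives $x_j\ge\sigma_{m-1}$. So $\nu(x_j^t)$ is eventually bounded away from zero. By (4), both $w^t_{(m-1)}/w^t_{(m)}$ and $w^{t+1}_{(m-1)}/w^{t+1}_{(m)}$ are bounded. Hence $\operatorname{supp}q\subseteq\operatorname{supp}q_{m-1}$ and $\operatorname{supp}q'\subseteq\operatorname{supp}q'_{m-1}$. By (a) at rank $m-1$, we have $x_k=\sigma_{m-1}$ on both supports, and $\rho=\rho'=\sigma_{m-1}$.

*Case 3: neither of the above.* This requires $\nu(x_-)=0$. We first show that $x_k=x_-$ on $\operatorname{supp}q$. If $T=T'$, this follows from $\langle q,\nu(x)\rangle=0$.

If $T\ne T'$, then $\sigma_{m-1}=x_-$. Suppose that some $k\in\operatorname{supp}q$ has $x_k>x_-$. Then $w_k^{t+1}/w^t_{(m)}$ is bounded away from zero, and by (4) so is $w_k^{t+1}/w^{t+1}_{(m-1)}$. There are two possibilities:

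- If $k\in T'_{m-1}$, then $k\in\operatorname{supp}q'_{m-1}$. By (a), $x_k=x_-$, a contradiction.
- Otherwise $k=k'_r$ for some $r<m-1$, and (a) gives $\sigma_r=x_k>\sigma_{m-1}$. Some rank $l$ with $r<l\le m-1$ then has $\sigma_l<\sigma_{l-1}$, so $T_l=T'_l$ by (b). But $k\in T\subseteq T_l$ and $k\notin T'_l$, again a contradiction.

Thus $\rho=x_-\le\rho'$. If $\rho'=x_-$, then (3) gives $\langle q',\psi(x)\rangle\le0$, so $x_k=x_-$ on $\operatorname{supp}q'$ too. This proves the claim.

**Proof of (a).** By the claim and Lemma 4, the sequence $\rho^t_m$ satisfies the hypothesis of Lemma 6. Let $\sigma_m$ be its limit. Every limit step now has $\rho=\rho'=\sigma_m$, so the claim gives $x_k=\sigma_m$ on both supports. Shifting a limit step by one round and refining it produces another limit step. Hence $x'_k=\sigma_m$ on $\operatorname{supp}q'$ as well.

**Proof of (b).** Suppose that $\sigma_m\ne\sigma_{m-1}$. By the claim, no limit step has $T\ne T'$, so $T^t_m$ is eventually constant. By (2) and (a),
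$$
S_m^{t+1}/S^t_m\to\nu(\sigma_m),\qquad\limsup_t S_{m-1}^{t+1}/S^t_{m-1}\le\nu(\sigma_{m-1}).
$$
If $\sigma_m>\sigma_{m-1}$, then $S^t_m/S^t_{m-1}\to\infty$. This is impossible because $T^t_m\subseteq T_{m-1}^t$.

The induction is complete, and Lemma 5 gives the first two parts of the theorem. The third follows from $w_k^{t+1}/w_k^t\to\nu(x_k^*)$. ∎

### A.4 Proof of Theorem 2

**Limit paths.** For $s\ge0$, let $t(s)$ be the last round $t$ with $\sum_{i<t}\eta_i\le s$. As the integer $n$ tends to infinity, uniformly in $u\in[0,1]$,
$$
\ln w_k^{t(n+u)}-\ln w_k^{t(n)}=\int_0^ux_k^{t(n+r)}\,dr+o(1).\tag{5}
$$
A *limit path* is a sequence of integers $n\to\infty$ along which these integrals converge uniformly, and every ratio $w_i^{t(n)}/w_j^{t(n)}$ converges in $[0,\infty]$. By the Arzelà–Ascoli theorem, every infinite set of positive integers contains a limit path.

Place two groups in the same *layer* if their ratio has a finite positive limit, and order the layers by decreasing weight. Ratios change by bounded factors for $u\in[0,1]$, so for large $n$ each layer occupies a fixed block of ranks. Consider a layer $B$ that begins at rank $m$. By (5), $q_m^{t(n+u)}$ converges uniformly to a Lipschitz curve $q^B(u)$ with support exactly $B$.

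Let $u_n\to u$ in $[0,1]$, and let $x$ be a limit point of $x^{t(n+u_n)}$. By Lemma 3, $x$ attains the minimum defining $f_{H,x}(q^B(u))$, where $H$ is the union of the layers before $B$. All minimizers agree on $B$. Indeed, if two differed at some $k\in B$, then $L_k$ would not be affine between the corresponding parameters. Their midpoint would be feasible and strictly better.

Going through the layers in order, we see that $x$ is determined by $u$. So $x^{t(n+u_n)}$ converges to a vector $x(u)$. Dominated convergence in (5) now gives
$$
q^B_k(u)\propto q^B_k(0)\exp\int_0^ux_k(r)\,dr.\tag{6}
$$

**All ranks settle.** Suppose that the ranks before $m$ settle. Fix a limit path, and let $B$ be the layer containing rank $m$. On each layer that begins before rank $m$, the risk $x_k(u)$ depends on neither $k$ nor $u$.

We claim that $\bar\rho(u)=\lim_n\rho_m^{t(n+u)}$ is nondecreasing, and that $\bar\rho(1)=\bar\rho(0)$ implies $x_k(u)=\bar\rho(0)$ for all $k\in B$ and all $u$. This is immediate if $B$ begins before rank $m$.

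Otherwise $\bar\rho(u)=f_{H,x(0)}(q^B(u))$, which is Lipschitz in $u$. For each $u$ we have $\bar\rho(r)\le\langle q^B(r),x(u)\rangle$, with equality at $r=u$. By (6), for almost every $u$,
$$
\frac{d}{du}\bar\rho(u)=\Big\langle\frac{d}{du}q^B(u),\,x(u)\Big\rangle=\sum_kq_k^B(u)\big(x_k(u)-\bar\rho(u)\big)^2\ge0 .
$$
If $\bar\rho(1)=\bar\rho(0)$, this variance vanishes almost everywhere. Then $q^B$ is constant by (6), and so is $x_B$ by uniqueness of the minimizer. The claim follows.

By Lemmas 4 and 6, $\rho_m^{t(n)}$ converges to some $\sigma_m$. Every limit path therefore has $x_k(u)=\sigma_m$ on $B$. Every sequence of rounds tending to infinity has a subsequence of the form $t(n+u_n)$, with $n$ running along a limit path and $u_n$ convergent. Hence rank $m$ settles at $\sigma_m$.

**The values decrease.** Suppose that $\sigma_m>\sigma_{m-1}$. Then ranks $m-1$ and $m$ never share a layer. So $w^t_{(m)}/w^t_{(m-1)}\to0$, and $T^t_m$ is eventually constant. By (2), $\ln(S^t_m/S^t_{m-1})$ increases in round $t$ by at least $\eta_t(\sigma_m-\sigma_{m-1}-o(1))$. Since $\sum_t\eta_t=\infty$, this contradicts $S^t_m\le S^t_{m-1}$. Lemma 5 completes the proof. ∎

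### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* Let $\Sigma_k=\mathbb E_{D_k}[aa^\top]$. Suppose that $L_k$ is affine on a segment with direction $v$. Strict convexity of $\varphi$ gives $\langle v,a\rangle=0$ almost surely, that is, $v\in\ker\Sigma_k$. Hence $L_k$ is constant along $v$ everywhere. This verifies Assumption 2(2) and the curvature hypothesis of Theorem 2.

Almost surely, every sampled feature vector of group $k$ is orthogonal to $\ker\Sigma_k$. The empirical risks are then constant along all flat directions of $L_k$. They also converge uniformly almost surely, by the uniform law of large numbers for a continuous loss on a compact set.

Finally, geometric means of positive concave functions are concave. So if $\varphi$ is $\alpha$-exp-concave, the same holds for the empirical risks and their limits. The conditions of Appendix A.1 are therefore met. ∎

*Proof of Corollary 2.* Every weighted least-squares solution with positive weights is a convex combination of the solutions of the nonsingular $d\times d$ subsystems [4]. The trajectory is thus unchanged if we restrict it to any sufficiently large cube. Assumption 2 holds on that cube. So does Assumption 1, because $\psi(r^2)=\int_0^r\frac{2s}{c+s}\,ds$ is convex and increasing in $r$.

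By Theorem 1, the limit of $L(\theta^t)$ is leximax on every large cube, and hence on $\mathbb R^d$. Only one parameter attains it. Otherwise, by full column rank, the midpoint of two such parameters would be strictly better for some group and no worse for any. The bounded sequence $\theta^t$ therefore converges to this parameter. ∎

### A.6 Proof of Theorem 3

Write $g^t=\psi(x^t)$, $g^*=\psi(x^*)$ and $e=g^t-g^*$. Constants $C$ are independent of $t$, and may change from line to line.

The set $P=\psi(\mathcal R)+\mathbb R^K_{\ge0}$ is a polyhedron. By Lemma 2, $g^t$ lies in the face of $P$ that minimizes $\langle w^{t+1},\cdot\rangle$. The finitely many faces that miss $g^*$ have positive distance from it, and $g^t\to g^*$. Hence, for large $t$, $g^*$ minimizes both $\langle w^t,\cdot\rangle$ and $\langle w^{t+1},\cdot\rangle$ over $P$.

Let $\mathcal C$ be the polyhedral cone generated by $P-g^*$. Then $F=\{v\in\mathcal C:\langle w^{t+1},v\rangle=0\}$ is one of its finitely many faces, and $e\in F$. For every $v\in F$ and $\tau\in I$,
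$$
\sum_kw^t_k\big(\nu(x^t_k)-\nu(\tau)\big)v_k=-\nu(\tau)\langle w^t,v\rangle\le0.\tag{7}
$$
We use Hoffman's bound [14] in the following form. For $a\in F$ and $J\subseteq[K]$, the distance from $a$ to $\{v\in F:v_J=b\}$ is at most $C\|a_J-b\|$ whenever that set is nonempty.

Fix a level $\tau=\tau_j$, and let $H=\{k:x_k^*>\tau\}$ and $B=\{k:x^*_k=\tau\}$. Assume inductively that $\limsup_t\|e_H\|^{1/t}\le\lambda$. We prove the same bound for $\delta=\|e_{H\cup B}\|$. Hoffman's bound gives $\tilde v\in F$ with $\tilde v_H=0$ and $\|\tilde v-e\|\le C\|e_H\|$.

Suppose first that $\nu(\tau)=0$. Then $B$ is the last level and $g_B^*=0$. Since $P\subseteq\mathbb R^K_{\ge0}$, we have $\tilde v\ge0$. Now $\langle w^{t+1},\tilde v\rangle=0$ forces $\tilde v=0$, so $\delta\le C\|e_H\|$.

Suppose next that $\nu(\tau)>0$. Apply Hoffman's bound again, with $a=0$. This gives $v\in F$ that agrees with $\tilde v$ on $H\cup B$ and satisfies $\|v\|\le C\delta$. For $k\in B$, write $\nu(x_k^t)-\nu(\tau)=\kappa^t_ke_k$, where $\kappa_k^t\to\nu'(\tau)\nu(\tau)>0$.

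Let $w_{\min}$ and $w_{\max}$ be the extreme weights on $B$ in round $t$, and let $W$ be the total weight outside $H\cup B$. Then (7) gives
$$
w_{\min}\|e_B\|^2\le C\big(w_{\max}\|e_H\|+W\big)\delta .
$$
Combining this with $\|e_H\|^2\le\|e_H\|\delta$, we obtain
$$
\delta\le C\Big(\frac{w_{\max}}{w_{\min}}\|e_H\|+\frac W{w_{\min}}\Big).
$$
By the third part of Theorem 1, $(w_{\max}/w_{\min})^{1/t}\to1$ and $\limsup_t(W/w_{\min})^{1/t}\le\lambda$. This completes the induction. Since $\Phi$ is Lipschitz, $\|x^t-x^*\|\le C\|e\|$, and the theorem follows. ∎

### A.7 Counterexamples

In both proofs we may take $\alpha=1$, by rescaling the risks and the step.

*Proof of Theorem 4.* Choose $K\ge3$ with $(\eta-1)K\ge3$, and put $A=\ln(2K)$. All indices are taken modulo $K$. Let $\Theta$ be the simplex in $\mathbb R^K$, and define
$$
(r_0,\dots,r_{K-1})=A\cdot(-2,-1,\dots,-1,K),\qquad L_k(\theta)=-\ln\sum_s\theta_se^{-r_{k+s}} .
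$$
Up to a common additive constant, these are log losses of a mixture of $K$ models. They are 1-exp-concave and satisfy Assumption 2.

Set $\ell_0=0$, and $\ell_j=-\eta A(j+1)$ for $1\le j\le K-1$. Then $\ell_{j+1}=\ell_j+\eta r_j$ for every $j$ modulo $K$. Moreover,
$$
\ell_j+r_j-r_{j'}\le-A\qquad\text{whenever }j'\neq j.\tag{8}
$$
Indeed, the left side is at most $-2A+A$ for $j=0$. It is at most $-2A-A+2A$ for $1\le j\le K-2$, and at most $-(\eta-1)KA+2A$ for $j=K-1$.

Take any $b\in(1,2)^K$, and start from $w^0_k=b_ke^{\ell_k}$. Suppose that $w_k^t=b_ke^{\ell_{k+t}}$. At vertex $t$ of the simplex, the derivative of the training objective toward another vertex $s$ is
$$
\sum_kw_k^t-\sum_kw_k^te^{r_{k+t}-r_{k+s}}>1-2Ke^{-A}=0,
$$
where we used (8). By convexity, vertex $t$ is the unique minimizer. Its risks are $r_{k+t}$, so $w^{t+1}_k=b_ke^{\ell_{k+t+1}}$.

By induction, the iterates cycle through the vertices. Each vertex has worst-group risk $KA>0$. The uniform mixture has all risks at most $\ln K-2A<0$. ∎

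*Proof of Proposition 2.* Let $\gamma=1-\eta/2$ and $\pi_t=1/(1+e^{-\gamma^t})$. Define points on the circle of radius $\sqrt2$ by
$$
P_t=\big(\sqrt{2\pi_t},\ \sqrt{2(1-\pi_t)}\big).
$$
As a function of $\gamma^t\in[0,1]$, the first coordinate has derivative bounded away from zero. So there is $c>0$ with $\|P_s-P_t\|\ge c\gamma^t$ for all $s\ne t$.

Let $u^t=(P_t,32)$ for even $t$, and $u^t=(P_t,\frac12)$ for odd $t$. Let $\Theta$ be the closed convex hull of these points, and let $L_k(\theta)=-\ln\theta_k$. These risks are 1-exp-concave and satisfy Assumption 2(2). Start from $w^0=(\exp(1),1,c^2/256)$. We show by induction that $\theta^t=u^t$.

Suppose that this holds before round $t$. Each earlier round multiplied $\ln(w_1/w_2)$ by $\gamma$, so $(w_1^t,w_2^t)=W(\pi_t,1-\pi_t)$ for some $W$. The weight $w_2$ never decreased, so $W\ge1$. Since $2^{-\eta}\le\gamma$, we also have $w_3^t\le4^{-\eta t}w_3^0\le\gamma^{2t}c^2/256$. For every $s\ne t$,
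$$
\sum_kw_k^t\Big(1-\frac{u_k^s}{u_k^t}\Big)\ge\frac W4\|P_s-P_t\|^2-64w^t_3\ge0 .
$$
This is the first-order optimality condition at $u^t$. The objective is strictly convex, so $\theta^t=u^t$.

The point $(1,1,32)$ belongs to $\Theta$ and has worst-group risk $0$. However, $L_3(\theta^t)=\ln2$ in every odd round. ∎
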